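# How Much Rank Does Optimal Smoothing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k\times k$ conditional probability matrix of non-negative rank $m$ is usually estimated by a smoothed low-rank matrix. Falahatgar, Ohannessian and Orlitsky showed that, when no entry is too small, one such estimate from $n$ samples is within a squared logarithm of the KL-risk lower bound $km/n$. They asked for the logarithm and the condition on the entries to be removed. We show that removing both requires an estimate of much higher rank than the truth. For a small constant $c>0$, $\log^3k\le m\le k^c$, $m\le r\le m\log k$ and $n\ge\exp(\log^5k)$, every estimator that agrees with a rank-$r$ matrix on the unobserved pairs has worst-case risk $\Omega(\frac{km}{n}\cdot\frac mr\log k)$. If also $m\le k^{c/\log\log k}$, every constant ratio $r/m$ already loses a factor of order $\log k$ at one fixed polynomial sample size. Conversely, for $n\ge km$, $r>m$ and $0<\gamma<\frac12$, a randomized estimator of non-negative rank at most $r$ has risk $O_\gamma(\frac{km}{n}(1+(\frac mr)^\gamma\log k))$. In the range of the first lower bound, the rank needed for optimal smoothing thus lies between $\Omega(m\log k)$ and $m\log^{2+\epsilon}k$.

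## 1 Introduction

A bigram model gives the probability $P_{ij}$ that word $j$ follows word $i$. With $k$ words it has about $k^2$ parameters. If each context acts through one of $m$ latent topics, then $P$ has non-negative rank at most $m$ and only $O(km)$ parameters. One then hopes to learn it from $n$ word-pairs with KL-risk $O(km/n)$.

Falahatgar, Ohannessian and Orlitsky [7] proved that this rate cannot be beaten. They also placed add-$\frac12$ smoothing inside a rank-$m$ factorization. The global optimum of the resulting objective has risk $O(\frac{km}{n}\log^2(2n+k))$, provided that every entry of $P$ exceeds $\frac{km}{n}\log(2n+k)$. Their conclusion calls for removing both the logarithm and this dependence on $P$.

There are several natural things to try. One can change the smoothing rule, fit $10m$ topics, average several fitted models, or treat observed pairs separately and back off to a low-rank model elsewhere. In each case, the probabilities assigned to the *unobserved* pairs come from a low-rank matrix.

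How large must that rank be? For Hellinger or $\ell_1$ distance the answer is $m$, since any estimate can be projected onto the model at the cost of a constant factor. KL-risk behaves differently. The data leave open many rank-$m$ explanations, each giving weight to different unobserved pairs, and the estimate must allow for most of them at once. We show that this takes a polylogarithmic factor of extra rank. Specifically, we prove:

- A lower bound of order $\frac{km}{n}\cdot\frac mr\log k$ for all estimators of rank $r\in[m,m\log k]$ on the unobserved pairs, when $\log^3k\le m\le k^c$ and $n\ge\exp(\log^5k)$. The factors may have negative entries, and the estimate is unrestricted on observed pairs.
- A randomized estimator of non-negative rank at most $r>m$ whose excess over $km/n$ decays almost as $\sqrt{m/r}$, for all $n\ge km$ and with no condition on the entries of $P$.
- The exact rate $km\log k/n$ for every constant-factor increase in rank, in the range of the lower bound.

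Section 2 discusses earlier work. Sections 3 and 4 give the setting and the results. Section 5 describes the estimator and Section 6 analyzes it. Section 7 proves the lower bound, and Section 8 lists what remains open.

## 2 Related Work

The closest work is [7]. Its lower bound applies to all estimators, and so does not detect any cost of a rank constraint. For unconstrained estimators, the entropy method of Yang and Barron [21] gives $O(km\log n/n)$, using a mixture of exponentially many models. Low-rank probability matrices and tensors have also been studied under $\ell_1$ and Frobenius loss [10, 11, 5, 20]. In particular, [11] attains nearly optimal $\ell_1$-risk in polynomial time. Optimal KL estimation for the convex class of mixtures of known densities is treated in [6].

Leaving the model is known to help when the model is misspecified [3, 15]. Our model is well specified. In that setting, Jia, Polyanskiy and Wu [12] show that leaving the model does not improve the KL rate for Gaussian mixtures with compactly supported mixing distribution. In binary classification, a vote of three empirical risk minimizers already removes the logarithm from the expected error [1]. Here no bounded number of rank-$m$ models does. We know of no earlier trade-off between the rank of an estimate and its minimax KL-risk.

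Several of our tools are borrowed. Section 7.1 adapts the Ruzsa–Szemerédi graphs [18] of Fischer et al. [9], including their use of a linear functional reduced modulo an integer, together with Behrend's convexity idea [2]. Rectangle covers and fooling sets come from communication complexity [14]. The upper bound uses Shtarkov's normalized envelope [19], dimension counting in the spirit of [17], and the passage from sequential to batch prediction and its localization [21, 4].

## 3 Problem Statement

Let $k\ge2$. Let $\mathcal P_m$ consist of the products $P=AB$ of row-stochastic matrices of sizes $k\times m$ and $m\times k$. We observe $n$ independent pairs from the distribution $p_{ij}=\pi_iP_{ij}$, where $\pi$ and $P\in\mathcal P_m$ are unknown. An estimator, possibly randomized, returns a stochastic matrix $Q$, with risk
$$R(Q)=\sum_{ij}\pi_iP_{ij}\log\frac{P_{ij}}{Q_{ij}}.$$

**Definition 1** (Back-off rank). *An estimator has back-off rank at most $r$ if its output always agrees, on all pairs absent from the sample, with some real matrix of rank at most $r$. That matrix may depend on the sample.*

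Add-$\frac12$, absolute discounting and Kneser–Ney [13] have back-off rank one. Both algorithms of [7], run with inner dimension $r$, have back-off rank at most $r$. Back-off ranks at most add under interpolation with context-dependent weights, so the definition also covers low-rank ensembles such as [16].

Let $\mathcal R^\star$ be the infimum of $\sup_{\pi,P\in\mathcal P_m}\mathbb E R(Q)$ over all estimators. Define $\mathcal R_{\rm bo}(r)$ by restricting to back-off rank at most $r$, and $\mathcal R_+(r)$ by restricting to outputs in $\mathcal P_r$. Then
$$\mathcal R^\star\le\mathcal R_{\rm bo}(r)\le\mathcal R_+(r).$$
For $n\ge km$ we have $\mathcal R^\star=\Omega(km/n)$ [7, Theorem 4]. We use this only to interpret our results.

Logarithms are natural, and $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use the standard facts that $H$ is a metric, $H^2$ is convex, $H^2\le\mathrm{KL}$, and $\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\sqrt n\,H(p,q)$. Within proofs, constants $c,C$ may change from line to line.

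## 4 Main Results

The upper bound holds under the stricter of the two constraints.

**Theorem 2** (Sample Complexity). *For every $\gamma\in(0,\frac12)$ there is $C_\gamma$ such that, for all $n\ge km$ and $r>m$,*
$$\mathcal R_+(r)\le C_\gamma\frac{km}{n}\Big(1+\Big(\frac mr\Big)^\gamma\log k\Big).$$
*Moreover, $\mathcal R_+(m)\le C\frac{km}{n}\log n$ for all $n\ge km$.*

The estimator averages draws from a posterior distribution. It works in stages, each of which reduces by a constant factor our bound on the mass that is still underestimated. We make no claim of computational efficiency.

The lower bound holds under the looser constraint.

**Theorem 3** (Lower Bound). *There are absolute constants $c,C>0$ with the following property. Let*
$$k\ge C,\qquad \log^3k\le m\le k^c,\qquad m\le r\le m\log k,\qquad C\log m\le\ell\le\tfrac14\log k.$$
*Put $h=2$ if $m\le k^{c/\log\log k}$, and $h=\lfloor\log m\rfloor$ otherwise. If $\log n\ge Ch^2(\log k+\ell r/m)$, then*
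$$\mathcal R_{\rm bo}(r)\ge c\,\frac{km}{n}\cdot\frac mr\,\ell.$$

We plant about $km/M$ pairs, each with expected count about one and each chosen among $M\asymp r/m$ candidates. Every selection is realized in $\mathcal P_m$. Yet a rank-$r$ matrix that gives weight to most candidates must waste a great deal of mass on pairs that almost never occur.

**Corollary 4** (Rank needed for optimality). *There are absolute constants $c,C>0$ such that the following hold.*

*(a) Let $k\ge C$, $\log^3k\le m\le k^c$ and $n\ge\exp(\log^5k)$. If $r\ge m$ and $\mathcal R_{\rm bo}(r)\le K\,km/n$ with $K\ge1$, then $r\ge(c/K)\,m\log k$. Conversely, for every $\epsilon>0$, $\mathcal R_+(r)=O_\epsilon(km/n)$ when $r\ge m\log^{2+\epsilon}k$.*

*(b) Fix $T>1$. For $k\ge k_0(T)$, $\log^3k\le m\le k^{c/\log\log k}$, $n\ge k^C$ and $m<r\le Tm$, both $\mathcal R_{\rm bo}(r)$ and $\mathcal R_+(r)$ are $\Theta_T(km\log k/n)$.*

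*Proof.* For (a), take $\ell=\frac14\log k$ and $\gamma=1/(2+\epsilon)$. The first assertion is trivial if $r>m\log k$. For (b), take $\ell=(\log k)/(4T)$ and any $\gamma$. ∎

In particular, among bounds of the form $O(\frac{km}{n}\log^\alpha n)$ that hold throughout $\mathcal P_m$ for all $n\ge km$, the best exponent available at rank $O(m)$ is exactly $\alpha=1$.

## 5 Algorithm

In this section and the next, $d=km$ and $\Omega=[k]^2$, and $\mathcal M$ is the set of joint distributions $(\pi_iP_{ij})$ with $P\in\mathcal P_m$. Every $p\in\mathcal M$ is a product $UV$ of two matrices with $d$ entries each.

We describe an estimator for a given prior. The minimax theorem will then remove the prior.

**Algorithm:** STAGED POSTERIOR AVERAGING

- Input: the sample, a finitely supported prior on $\mathcal M$, a number $\beta\in(0,1)$ and an integer $J\ge0$.
- Stage 0: Read $\lfloor n/2\rfloor$ pairs. Let $\hat p$ be the posterior mean and $q_0$ a draw from the posterior.
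- Stage $j=1,\dots,J$:
    - Read $n_j=\lfloor n/(4j^2)\rfloor$ more pairs and update the posterior.
    - Let $q_j$ be the average of $T_j=\lceil(25j^2\beta^{-j})^{2/\beta^2}\rceil$ independent posterior draws.
- Set $\lambda=\frac18H^2(\hat p,q_0)+\frac1{4n}$, $w_j=2^{-j-1}$ for $j<J$, and $w_J=2^{-J}$.
- Output: the matrix $Q$ obtained by normalizing the rows of
$$q=\lambda\,\mathrm{Unif}(\Omega)+(1-\lambda)\sum_{j=0}^Jw_jq_j.$$

The stages use at most $n$ pairs, and $\lambda\le\frac12$. The non-negative rank of $Q$ is at most
$$1+m\Big(1+\sum_{j=1}^JT_j\Big).\tag{1}$$
By the chain rule, $R(Q)\le\mathrm{KL}(p\|q)$. The pilot estimate $\hat p$ may have full rank, but it enters the output only through the scalar $\lambda$.

## 6 Analysis

Both theorems use the following classical fact.

**Lemma 5** (Auerbach basis). *An $N$-dimensional subspace $L$ of a finite-dimensional real $\ell_1$ space has a basis of unit vectors $e_1,\dots,e_N$ in which every coefficient of every $f\in L$ has absolute value at most $\|f\|_1$. Consequently,*
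$$\sum_x\sup\{|f(x)|:f\in L,\ \|f\|_1\le1\}\le N.$$

*Proof.* Choose unit vectors of $L$ maximizing the absolute determinant, and apply Cramer's rule. The supremum is then at most $\sum_t|e_t(x)|$. ∎

Suppose that the pointwise supremum of a family of distributions has total mass $N$. Normalizing this *envelope* gives a distribution within KL-divergence $\log N$ of every member. Hence, under any prior, one observation carries at most $\log N$ nats of information about the member.

**Lemma 6** (Local envelope). *For any distribution $p_0$ on $\Omega$ and integers $n,t\ge1$, the envelope of $\{p^{\otimes n}:p\in\mathcal M,\ nH^2(p,p_0)\le t\}$ has mass at most $\exp(t/8+Cd)$.*

*Proof.* Let $a,a'\ge0$, $\Delta=a'-a$, and $w=a+\zeta\Delta$, with $\zeta$ complex and $|\zeta|=2$. We claim that
$$|w|-\operatorname{Re}w\le72(\sqrt a-\sqrt{a'})^2.$$
Assume $\Delta\ne0$, and note that $(\sqrt a-\sqrt{a'})^2\ge\Delta^2/(2a+2a')$. If $|\Delta|\le a/4$, then $\operatorname{Re}w\ge a/2$, so the left side is at most $(\operatorname{Im}w)^2/(2\operatorname{Re}w)\le4\Delta^2/a$. Otherwise the left side is at most $4|\Delta|$, and $a+a'\le9|\Delta|$. The claim follows in both cases.

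Summing over $\Omega$ gives $\|p_0+\zeta(p-p_0)\|_1\le1+72t/n$. Expand
$$(p_0+\zeta(p-p_0))^{\otimes n}=\sum_{j\ge0}\zeta^jf_j(p).$$
Cauchy's formula gives $\|f_j(p)\|_1\le e^{72t}2^{-j}\le2^{j_0-j}$, where $j_0=110t$. Since $\sum_jf_j(p)=p^{\otimes n}$, it follows that $\|\sum_{j\le j_0}f_j(p)\|_1\le2$.

Both $f_j$ and $f_0+\dots+f_j$ are vector-valued polynomials of degree at most $2j$ in the $2d$ entries of $U,V$. As $p$ varies, each therefore stays in a linear space of dimension at most
$$\binom{2j+2d}{2d}\le e^{\epsilon j}(1-e^{-\epsilon/2})^{-2d}\qquad\text{for every }\epsilon>0.$$
Take $\epsilon=1/880$. Apply Lemma 5 to the sum up to $j_0$ and to each later term. The envelope has mass at most
$$e^{\epsilon j_0+Cd}\Big(2+\sum_{i\ge1}(e^\epsilon/2)^i\Big)\le4e^{t/8+Cd}.\qquad∎$$

**Lemma 7** (Pilot estimate). *For any finitely supported prior on $\mathcal M$, the posterior mean $\bar p_n$ after $n\ge1$ observations satisfies $\mathbb E\,\mathrm{KL}(p\|\bar p_n)\le Cd/n$.*

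*Proof.* Denote the observations by $Z_1,Z_2,\dots$. The quantity in question is $a_n=I(p;Z_{n+1}\mid Z_1^n)$, which is non-increasing in $n$.

Given $Z_1^n$, apply Lemma 6 with $p_0=\bar p_n$. Mix the normalized envelopes with weights proportional to $e^{-t/8}$, using any distribution for an empty family. The term $t=\lfloor nH^2(p,\bar p_n)\rfloor+1$ shows that the divergence from $p^{\otimes n}$ to the mixture is at most $nH^2(p,\bar p_n)/4+Cd$. Therefore
$$na_{2n}\le I(p;Z_{n+1}^{2n}\mid Z_1^n)\le na_n/4+Cd.$$
Since $a_1\le2\log k\le2d$, induction bounds $na_n$ by $O(d)$ along powers of two. Monotonicity handles all other $n$. ∎

The next lemma controls the rank. On a region of small mass, a few posterior draws together cover a good share of the true distribution.

**Lemma 8** (Covering by posterior draws). *Fix $E\subseteq\Omega$ and a finitely supported prior on $\mathcal M$, and put $s=\mathbb E\,p(E)$. After $n\ge1$ observations, take $T\ge2$ independent posterior draws $p^1,\dots,p^T$. Then*
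$$\mathbb E\,p\{\omega\in E:p(\omega)>\max_tp^t(\omega)\}\le\frac{\Psi_n(s)}{\log T},$$
*where $\Psi_n$ is the increasing concave function*
$$\Psi_n(s)=s\Big[2\log\Big(1+\frac d{ns}\Big)+\log\Big(1+\frac1{ns}\Big)+4\Big],\qquad\Psi_n(0)=0.$$

*Proof.* Let $\tilde Z_i=Z_i$ if $Z_i\in E$, and $\tilde Z_i=*$ otherwise. Let $N$ count the first $n$ observations that fall in $E$. Since $\mathbb EN=ns$, comparison with a geometric variable bounds the entropy of $N$ by $ns[\log(1+1/(ns))+1]$.

Given $N$, the positions of these observations carry no information about $p$. Their values have a law proportional to $(p|_E)^{\otimes N}$, which is homogeneous of degree $N$ in each of $U$ and $V$. These laws lie in a space of dimension at most $\binom{N+d}{N}^2\le(e(1+d/N))^{2N}$. Lemma 5 and Jensen's inequality give $I(p;\tilde Z_1^n)\le n(\Psi_n(s)-s)$. Consequently,
$$\sum_{\omega\in E}\mathbb E\Big[p(\omega)\log\frac{p(\omega)}{\bar p_n(\omega)}\Big]\le I(p;\tilde Z_{n+1}\mid Z_1^n)\le I(p;\tilde Z_{n+1}\mid\tilde Z_1^n)\le\Psi_n(s)-s.\tag{2}$$
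The first step adds the term for $*$, which is non-negative by Jensen's inequality. The second uses that conditioning reduces entropy. The third uses the chain rule, whose terms are non-increasing.

Now condition on the data. By exchangeability, the event $A_\omega=\{p(\omega)>\max_tp^t(\omega)\}$ has probability at most $1/(T+1)$. Apply the Gibbs variational inequality
$$\mathbb E[\xi f]\le\mathbb E\Big[\xi\log\frac{\xi}{\mathbb E\xi}\Big]+\mathbb E\xi\cdot\log\mathbb Ee^f\qquad(\xi\ge0)$$
with $\xi=p(\omega)$ and $f=\mathbf 1_{A_\omega}\log T$, for which $\mathbb Ee^f\le2$. Sum over $\omega\in E$, average over the data, and use (2). ∎

**Proof of Theorem 2.** Expectations include the prior until the last step. By Lemma 7, $\mathbb EH^2(p,\hat p)\le C_0d/n$ for an absolute constant $C_0$. For any draw $p'$ made by the algorithm, $(p',\hat p)$ has the same law as $(p,\hat p)$. The triangle inequality and convexity then give
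$$\mathbb EH^2(p,q)\le Cd/n.\tag{3}$$

*The underestimated mass decays.* Define $E_1=\{\omega:q_0(\omega)<\hat p(\omega)/4\}$. Let $E_{j+1}$ consist of those $\omega\in E_j$ at which all draws of stage $j$ are below $\beta^j\hat p(\omega)/4$. Put $s_j=\mathbb E\,p(E_j)$.

On $E_1$ we have
$$\hat p\le4(\sqrt{\hat p}-\sqrt{q_0})^2.\tag{4}$$
Also $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$ everywhere. Thus $s_1\le10C_0d/n$.

At a point of $E_{j+1}$, either $p$ exceeds all draws of stage $j$, or $p<\beta^j\hat p/4\le\beta^j(\sqrt{\hat p}-\sqrt p)^2$. Apply Lemma 8 conditionally on the earlier stages, with the posterior at that time as the prior. This is valid because earlier draws are independent of $p$ given the data. By concavity,
$$s_{j+1}\le\frac{\Psi_{n_j}(s_j)}{\log T_j}+C_0\beta^j\frac dn.$$

Assume that $4J^2\beta^{-J}\le d$. Since $d\le n$, this gives $n_j\ge n/(8j^2)$. Put $\bar s_j=K_\beta\beta^jd/n$, where
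$$K_\beta=\max\{8,\ 10C_0/\beta,\ C_0/(\beta-\beta^2)\}.$$
For $1\le j\le J$ we have $n_j\bar s_j\ge d\beta^j/j^2\ge1$, so
$$\Psi_{n_j}(\bar s_j)\le2\bar s_j\log(25j^2\beta^{-j})\le\beta^2\bar s_j\log T_j.$$
By induction, $s_j\le\bar s_j$ for all $j\le J+1$.

*From mass to risk.* For $a\ge0$ and $b>0$,
$$a\log\frac ab-a+b\le C(\sqrt a-\sqrt b)^2+a\log_+\frac a{64b}.\tag{5}$$
For $a/b\le64$ this follows by compactness, both sides vanishing to second order at $a=b$. For $a/b>64$ it follows from $a\le2(\sqrt a-\sqrt b)^2$.

Since $\log4>1$, we also have $\sum p\log_+(p/(4\hat p))\le\mathrm{KL}(p\|\hat p)$. Hence
$$\mathrm{KL}(p\|q)\le CH^2(p,q)+\mathrm{KL}(p\|\hat p)+\sum_\omega p(\omega)\log_+\frac{\hat p(\omega)}{16q(\omega)}.$$
The last logarithm vanishes outside $E_1$. On $E_j\setminus E_{j+1}$ it is at most $\log(2^j\beta^{-j}T_j)\le C_\beta j$. On $E_{J+1}$, inequality (4) gives $\hat p(\omega)\le32\lambda$, so it is at most $\log(2k^2)$. Together with (3), Lemma 7 and the bounds on $s_j$, this yields
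$$\mathbb ER(Q)\le C_\beta\frac dn(1+\beta^J\log k).\tag{6}$$

*Choice of parameters.* Choose $\beta$ with $2/\beta^2<1/\gamma$. The rank (1) is then at most $K'_\gamma m\beta^{-J/\gamma}$ for some $K'_\gamma$, and it is $m+1$ when $J=0$. Take the largest $J$ satisfying both $K'_\gamma\beta^{-J/\gamma}\le r/m$ and $4J^2\beta^{-J}\le d$, or $J=0$ if there is none. One of these conditions fails at $J+1$, so
$$\beta^J\le C_\gamma\max\{(m/r)^\gamma,d^{-1/2}\}.$$
Thus (6) is the required bound, on average over the prior.

For $r=m$, write $q_0=(\pi^0_iP^0_{ij})$ and output $Q=(1-\frac1n)P^0+\frac1{nk}$. This lies in $\mathcal P_m$, as one sees by smoothing the second factor of $P^0$. The distribution $q'=(\pi_iQ_{ij})$ satisfies $p\le nk\,q'$ and
$$H(p,q')\le H(p,q_0)+H(\pi^0,\pi)+\sqrt{2/n}\le2H(p,q_0)+\sqrt{2/n}.$$
By (5), $R(Q)=\mathrm{KL}(p\|q')\le C\log(nk)H^2(p,q')$, whose expectation is $O(d\log n/n)$.

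*Removing the prior.* All these outputs lie in the compact set $\{Q\in\mathcal P_r:Q_{ij}\ge1/(4nk^2)\}$. There are finitely many possible samples, so the randomized estimators with values in this set form a weakly compact convex set. The average risk is continuous and affine in the estimator, and affine in the finitely supported prior. For such a function the minimum and supremum can be exchanged [8]. Hence one estimator satisfies the bound for every $p\in\mathcal M$. ∎

## 7 Lower Bound

We now prove Theorem 3. Throughout, $k$ is sufficiently large, and hence so is $m$. Set
$$M=\lceil320r/m\rceil,\qquad b=\Big\lceil\frac{4\log m}{\log h}\Big\rceil,\qquad D_0=\lfloor e^{\ell/b}\rfloor,\qquad D=D_0^b,\qquad u=D^{1/250}.$$
Choose a prime $W\in(4bh^2,8bh^2]$. Then $b\le8\log m$ and $W\le64\log^3m$, so $2b\log W=O(\log m\log\log m/\log h)$. Also $D\ge2^{-b}e^\ell$, $r\le m^{4/3}$ and $M\le m$. With the theorem's $C$ large and $c$ small, we get
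$$W^{2b}\le\sqrt k,\qquad e^{\ell/2}\le D\le e^\ell,\qquad u\ge m^8\ge(rmM)^2.\tag{7}$$

### 7.1 Directions

Let $\Pi=\{(t,t^2):0\le t<h\}\subset\mathbb F_W^2$ and $2\Pi=\{2x:x\in\Pi\}$. The identity $(t-t')^2=2(t^2+t'^2)-(t+t')^2$ shows that, for $x,x'\in\Pi$,
$$x+x'\in2\Pi\iff x=x'.\tag{8}$$
We view a vector of $(\mathbb F_W^2)^b$ as having $b$ *positions*, indexed by $\nu$.

Consider the nonzero differences of elements of $(\Pi+\Pi)^b$ that are supported on at most $b/25$ positions. There are at most $(25eh^4)^{b/25}\le h^{b/2}$ of them. Let $\rho$ be least with $W^\rho>h^{b/2}$. A random linear map into $\mathbb F_W^\rho$ annihilates a given nonzero vector with probability $W^{-\rho}$. Hence some linear map $\chi$ annihilates none of these differences.

Some fiber $\{\chi=\chi_0\}$ contains at least $h^{b/2}/W\ge m$ points of $\Pi^b$. Let $V$ be a set of $\lfloor m/2\rfloor$ such points, and define
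$$\mathcal A=\{w\in(\Pi+\Pi)^b:\chi(w)=2\chi_0\}.$$
Then $V+V\subseteq\mathcal A$, and distinct elements of $\mathcal A$ differ in more than $b/25$ positions. So do distinct elements of $V$.

By (7) we can choose $F$ so that the group $G=(\mathbb F_W^2)^b\times\mathbb Z_F$ satisfies
$$k/2\le|G|DM\le k-1.$$
Regard $V$ and $\mathcal A$ as subsets of $G$ with last coordinate zero.

**Lemma 9** (Heights). *For every $v\in V$ there are a set $Z_v\subseteq G$ with $|Z_v|\ge|G|/2$ and a function $\psi_v:Z_v\to[0,100h^2]$ such that, for distinct $z,z'\in Z_v$,*
$$(z'+v)-(z-v)\in\mathcal A\quad\Longrightarrow\quad\psi_v(z')\ge\psi_v(z)+1.$$

*Proof.* Write $v_\nu=(t_\nu,t_\nu^2)$. Let $\phi(z)\in\{0,\dots,W-1\}$ be the residue of $\sum_\nu(z_{\nu,2}-2t_\nu z_{\nu,1})$. Put $Z_v=\{z:\phi(z)<W/2\}$ and $\psi_v=25\phi/b$. As $\phi$ is equidistributed, $|Z_v|\ge|G|/2$.

Suppose that $w=z'-z+2v\in\mathcal A\setminus\{2v\}$, with $w_\nu=(t'_\nu+t''_\nu,\ t_\nu'^2+t_\nu''^2)$. Then
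$$\phi(z')-\phi(z)\equiv\sum_\nu\big[(t'_\nu-t_\nu)^2+(t''_\nu-t_\nu)^2\big]\pmod W.$$
The sum lies strictly between $b/25$ and $W/2$. Since $\phi(z)<W/2$, the congruence is an equality. ∎

Put $V_z=\{v:z\in Z_v\}$, and call $z$ *rich* if $|V_z|\ge|V|/4$. The average of $|V_z|$ is at least $|V|/2$, so at least a third of all $z$ are rich. For these, $|V_z|\ge m/10$.

### 7.2 The hard family

Identify some of the words with the set $I=G\times[D_0]^b\times[M]$. In a word $(x,a,s)$, we call $a$ the *tag* and $s$ the *level*. A cell $((x,a,s),(y,a',s'))$ is *masked* if either

1. $y-x\notin\mathcal A$, or
2. $s\ge s'$ and some position $\nu$ has $y_\nu-x_\nu\in2\Pi$ and $a_\nu\ne a'_\nu$.

All other cells of $I\times I$ are *visible*. Masked cells will receive so much mass that their sampling noise hides everything else placed on them.

**Lemma 10** (Cost of the mask). *The set of masked cells is a union of at most $m/2-1$ combinatorial rectangles.*

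*Proof.* The condition that a row label differs from a column label, both taken from a set of size $N$, is a union of $2\lceil\log_2N\rceil$ rectangles: choose a bit in which they differ, and its value in the row.

Condition 1 says that the $\mathbb Z_F$ coordinates differ, or $\chi(y)\ne\chi(x)+2\chi_0$, or $y_\nu-x_\nu\notin\Pi+\Pi$ for some $\nu$. The first two alternatives cost $O(\log k)$ rectangles. The third costs $bW^2$, by fixing $\nu$ and $x_\nu$.

In condition 2, fix $\nu$, $x_\nu$ and $s$. Apart from a restriction on the column, only $a_\nu\ne a'_\nu$ remains. This costs $O(W^2M\log D)$ rectangles in all. The total is $O(\log^6m\log^2k)=O(m^{2/3}\log^6m)$. ∎

Put $\Gamma=(k^4D^{4M})^{100h^2+1}$ and $B_0=k^7\Gamma^2$. The hypothesis on $n$ ensures that $n\ge4k^3B_0$. Let $B$ be $B_0$ times the sum of the indicator matrices of these rectangles. It vanishes on visible cells and is at least $B_0$ on masked cells.

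A *slot* is a triple $g=(z,v,a)$ with $v\in V_z$ and $a$ a tag. Its *center* is $z$. Its $M$ *candidates* are the visible cells
$$\big((z-v,a,s),\ (z+v,a,s)\big),\qquad s\in[M].$$
Different slots have disjoint sets of candidates. Choose levels $\sigma(g)\in[M]$ independently and uniformly, and call the candidate at level $\sigma(g)$ *planted*. Give $g$ the weight
$$\theta(g)=D^{4\sigma(g)}(k^4D^{4M})^{\psi_v(z)}.$$

For each $v$, define a non-negative rank-one matrix $R_v$ as follows. For any two slots $g,g'$ with direction $v$, put $\theta(g)/\theta(g')$ in the row of the planted cell of $g$ and the column of the planted cell of $g'$. All other entries are zero.

The entries of $R_v$ are at most $\Gamma$, and equal one when $g=g'$. If $g\ne g'$ and the cell is visible, then
$$\frac{\theta(g)}{\theta(g')}\le\begin{cases}k^{-4}&\text{if the centers differ},\\ D^{-4}&\text{if the centers agree}.\end{cases}\tag{9}$$
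The first case follows from Lemma 9. In the second the tags differ, so visibility forces $\sigma(g)<\sigma(g')$.

Let $\Lambda=B+\sum_vR_v$. Its total mass is at most $2k^3B_0\le n/2$. Define the joint distribution to be $\Lambda/n$ on $I\times I$, with the remaining mass on the diagonal cell of one word outside $I$. This is a sum of at most $m$ non-negative rank-one matrices. It therefore comes from some $\pi$ and $P\in\mathcal P_m$, where rows with $\pi_i=0$ copy another row. We will bound the risk from below on average over $\sigma$.

### 7.3 What a rank-$r$ matrix can cover

Fix a center $z$, and let $N_z=|V_z|D$ be its number of slots. For each tag $a$, the *table* of $(z,a)$ is the square array of visible cells
$$\big((z-v,a,s),\ (z+v',a,s')\big),\qquad(v,s),(v',s')\in V_z\times[M].$$
Its diagonal consists of the candidates of the slots $(z,v,a)$.

Call the index pair $((v,s),(v',s'))$ *hard* if $v\ne v'$ or $s<s'$. For a hard pair, let $\mathcal J=\{\nu:v_\nu\ne v'_\nu\}$ if $v\ne v'$, and $\mathcal J=[b]$ otherwise. Consider the cells
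$$\big((z-v,a,s),\ (z+v',a',s')\big)\qquad\text{with }a,a'\text{ equal outside }\mathcal J.$$
By (8), all of them are visible. They form disjoint square *blocks* of side $D_0^{|\mathcal J|}\ge u^{10}$. The diagonals of these blocks are exactly the entries with this index pair in the $D$ tables.

Let $\mathcal C_z$ be the union of all tables and blocks of $z$. A cell belongs to at most $m$ of the sets $\mathcal C_z$, since its row $(x,a,s)$ forces $z\in x+V$.

**Lemma 11** (Few candidates are covered). *Let $S$ be a non-negative matrix with total mass at most $uD$ on $\mathcal C_z$ and rank at most $r$ on every block of $z$. For all but $2D/u$ tags $a$, the following holds: every principal submatrix of the table of $(z,a)$ on which $S$ has rank at most $r$ has fewer than $2r$ diagonal entries of size at least $1/u$.*

*Proof.* Expand the columns of a block in an Auerbach basis of its column space. If column $a$ has sum $c_a$, then $S_{aa}\le c_a\sum_t|e_t(a)|$. By Cauchy–Schwarz,
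$$\sum_a\sqrt{S_{aa}}\le\sum_t\sum_a\sqrt{c_a|e_t(a)|}\le r\sqrt{\text{mass of the block}}.$$

Let $\eta_a$ be the sum of the hard entries in the table of $(z,a)$. There are at most $(mM)^2D/u^{10}$ blocks, and they are disjoint. Another application of Cauchy–Schwarz, together with (7), gives
$$\sum_a\sqrt{\eta_a}\le r\sqrt{(mM)^2Du^{-10}\cdot uD}\le Du^{-4}.$$
By Markov's inequality, all but $2D/u$ tags have both $\eta_a\le u^{-6}$ and table mass at most $u^2$.

Suppose the conclusion fails for such a tag. Then there is a $2r\times2r$ principal submatrix of rank at most $r$ with all diagonal entries at least $1/u$. Order its indices by level, and set its hard entries to zero. The resulting matrix $L$ is lower triangular, so $\det L\ge u^{-2r}$.

All singular values of $L$ are at most $u^2$. Also, $L$ is within $\eta_a$ in operator norm of a matrix of rank at most $r$, so its $r$ smallest singular values are at most $u^{-6}$. Hence $\det L\le u^{-4r}$, a contradiction. ∎

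### 7.4 What the data reveal

Define $\Lambda^z$ by deleting from each $R_v$ all entries with $g\ne g'$, except those for which $g$ and $g'$ share a center other than $z$. Move the deleted mass to the cell outside $I\times I$. We call the resulting sampling model the *ideal experiment* for $z$.

**Lemma 12** (Ideal experiment). *On $\mathcal C_z$, the matrix $\Lambda^z$ equals one at the planted cells with center $z$, and zero elsewhere. The levels of slots with center $z$ affect $\Lambda^z$ only through the locations of these ones. For every $\sigma$, we have $\Lambda(\mathcal C_z)\le N_z+1$, and the true and ideal laws of the sample are within total variation $1/40$.*

*Proof.* A surviving entry of $R_{v''}$ has group coordinates $(z'-v'',z'+v'')$. If it lies in $\mathcal C_z$, then $2v''=v+v'$ for the directions $v,v'$ of that cell. By (8), $v=v'=v''$, and so $z'=z$. The only surviving entries that involve slots with center $z$ have $g=g'$. This proves the first two assertions.

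By (9), the mass deleted from visible cells is at most $mk^{-2}+mD^{-2}\le1/k+1/D$. This bounds $\Lambda(\mathcal C_z)$. It also bounds the contribution of the visible cells to $nH^2$ between the true and ideal distributions.

Each masked cell changes by at most $mk^0\Gamma=m\Gamma$, and the outside cell changes by at most $k^2m\Gamma$. All these cells have intensity at least $B_0$ in both experiments. Their contribution to $nH^2$ is therefore at most
$$\frac{k^2m^2\Gamma^2+k^4m^2\Gamma^2}{B_0}\le\frac2k.$$
The total variation is at most $\sqrt{3/k+1/D}\le1/40$. ∎

**Proof of Theorem 3.** Fix an estimator of back-off rank at most $r$. Let $B_i$ and $\Lambda_i$ be the row sums of $B$ and $\Lambda$. Every row of $I$ contains a masked cell, so $B_i\ge B_0\ge km\Gamma$ and $B_i\le\Lambda_i\le2B_i$.

Put $S_{ij}=B_iQ_{ij}$. The scaling does not depend on $\sigma$, and $S$ has rank at most $r$ on any wholly unobserved submatrix. Define
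$$f_{ij}=\Lambda_{ij}\log\frac{\Lambda_{ij}}{\Lambda_iQ_{ij}}-\Lambda_{ij}+\Lambda_iQ_{ij}\ \ge0.$$
Then $nR(Q)\ge\sum_{i,j\in I}f_{ij}$. Since $x\log(x/y)-x+y\ge y/2-x\log2$, we have
$$f_{ij}\ge S_{ij}/2-\Lambda_{ij}.\tag{10}$$
At a planted cell with $S_{ij}<1/u$, we have $\Lambda_{ij}\ge1$ and $\Lambda_iQ_{ij}<2/u$. Hence at such a cell
$$f_{ij}\ge\log(u/2)-1\ge\tfrac12\log u.\tag{11}$$

*Dividing the loss among centers.* Put
$$\mathcal L_z=\frac12\sum_{\text{planted cells with center }z}f_{ij}+\frac1{2m}\sum_{(i,j)\in\mathcal C_z}f_{ij},$$
so that $\sum_z\mathcal L_z\le nR(Q)$. Define $\Phi_z=1$ if $S(\mathcal C_z)>uD$. Otherwise, let $\Phi_z$ be the fraction of slots with center $z$ whose planted cell has $S_{ij}<1/u$. We claim that
$$\mathcal L_z\ge\tfrac14\Phi_zN_z\log u.\tag{12}$$
In the second case this follows from (11). In the first, (10) and Lemma 12 give $\mathcal L_z\ge uD/(8m)$. This suffices because $N_z\le mD$ and $u\ge m^8$.

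*The loss at a rich center.* Fix a rich $z$ and work in its ideal experiment. Call a slot with center $z$ *unseen* if none of its candidates is observed. The number $U_z$ of unseen slots satisfies
$$\mathbb EU_z=(1-1/n)^nN_z\ge N_z/4.$$
Given the sample and the estimator's randomness, the level of an unseen slot is still uniform, because the likelihood does not depend on it.

Suppose that $S(\mathcal C_z)\le uD$. By Lemma 12, no cell of a block is observed. Nor is any cell of the principal submatrix of a table indexed by the candidates of its unseen slots. Lemma 11 therefore applies. Outside at most $2D/u$ tags, fewer than $2r$ of these candidates per tag have $S_{ij}\ge1/u$. Each is planted with conditional probability $1/M$. Consequently,
$$\mathbb E[\Phi_z\mid\text{sample},Q]\ge\frac{U_z}{N_z}-\frac2u-\frac{2r}{M|V_z|}\ge\frac{U_z}{N_z}-\frac18.$$
The final bound also holds when $S(\mathcal C_z)>uD$, since then $\Phi_z=1$.

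Thus $\mathbb E\Phi_z\ge1/8$ in the ideal experiment. As $\Phi_z\in[0,1]$ is a function of $\sigma$ and $Q$, Lemma 12 gives $\mathbb E\Phi_z\ge1/10$ in the true one.

Finally, sum (12) over the rich centers:
$$n\,\mathbb ER(Q)\ge\frac{|G|}3\cdot\frac1{40}\cdot\frac{mD}{10}\log u\ge c\,\frac{km}{M}\,\ell.$$
Since $M\le321r/m$, some choice of $\sigma$ gives the stated risk. ∎

## 8 Conclusion

The two refinements proposed in [7], no logarithm and no condition on $P$, can be achieved together. They cannot be achieved for all $k,m,n$ by any smoothing of a factorization of rank $O(m)$, even with arbitrary corrections on the observed pairs. In the range of Corollary 4(a), a polylogarithmic factor of extra rank is both necessary and sufficient.

We have not determined whether that factor is $\log k$, $\log^2k$, or something in between. Our lower bound does not cover constant $m$, or sample sizes close to $km$. Its instances have zero entries, so it does not decide whether rank $m$ suffices under the entrywise condition of [7]. It also remains open whether the bounds of Theorem 2 can be attained efficiently.
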